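# A dimension-free property of $P_0$-matrices and the iteration complexity of a smoothing Newton method for the $P_0$-NCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smoothing Newton method of Liu, Dong and Tang converges globally for the nonlinear complementarity problem with a $P_0$-function $f$, but their theorem gives no bound on the number of iterations. We prove such a bound for the unmodified method when $f'$ is bounded and Lipschitz continuous. Let $\nu$ bound the sum of the absolute values of the negative eigenvalues of the symmetric part of $f'(x)$. For fixed parameters of the method, the number of iterations needed to reduce its merit function to $\varepsilon$ is at most a polynomial of fixed degree in the dimension, $1/\varepsilon$ and the size of the data, times a factor depending only on $\nu/\varepsilon^2$. The key is a bound on the inverse of a regularized $P_0$-matrix that depends on neither its order nor its norm. The factor grows faster than exponentially, and an example shows that an exponential factor is unavoidable for this method.

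**Key–Words:** nonlinear complementarity problem, $P_0$-matrix, smoothing Newton method, iteration complexity, quadratic convergence

## 1 Introduction

Let $f:\mathcal R^n\to\mathcal R^n$ be continuously differentiable. The nonlinear complementarity problem asks for $x,y\in\mathcal R^n$ with
$$x\ge0,\quad y\ge 0,\quad y=f(x),\quad x^Ty=0. \tag{1}$$
It is called the $P_0$-NCP when $f$ is a $P_0$-function, that is, when
$$\max_{i:\,u_i\ne v_i}(u_i-v_i)(f_i(u)-f_i(v))\ge0\qquad\text{for all }u\neq v.$$

Regularization and smoothing methods for this problem were developed in [2, 12, 14] and many later papers. Following the scheme of Qi, Sun and Zhou [12], Liu, Dong and Tang [8] proposed a smoothing Newton method with a merit function $G$. They showed that $G(z^k)\to0$, that the iterates are bounded if the solution set is nonempty and bounded, and that convergence is quadratic under nonsingularity and local Lipschitz conditions. These results do not say how long the global phase lasts.

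The polynomial complexity bounds that we know for nonmonotone problems of this type involve a condition measure. Burke and Xu [1] gave such a bound for a smoothing method applied to linear complementarity problems (LCPs) with $P$-matrices. Interior point methods are polynomial in the input length and the handicap $\kappa$ of a $P_*(\kappa)$-matrix [6]. Recently, E.-Nagy and Végh [16] replaced the handicap by its best value under rescaling, and Ma, Végh and Vladu [9] reduced the dependence on it to a square root. However, the handicap can be exponential in $n$ [5], and it is infinite for some $P_0$-matrices. For a general $P_0$-matrix $M$, the elementary estimate
$$\|(M+cI)^{-1}\|\le c^{-1}(1+\|M\|/c)^{n-1},$$
which follows from $\det(M+cI)\ge c^n$, leads only to iteration bounds exponential in $n$.

In this paper we replace the dimension in such estimates by a measure of nonmonotonicity. For a real square matrix $M$, let $\operatorname{neg}(M)$ be the sum of the absolute values of the negative eigenvalues of $M^s:=(M+M^T)/2$. We work under the following assumption.

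**Assumption A.** There are constants $\rho\ge0$, $L\ge1$ and $\nu\ge0$ such that

- (A1) $x\mapsto f(x)-\rho x$ is a continuously differentiable $P_0$-function;
- (A2) $\|f'(x)\|\le L$ and $\|f'(x)-f'(\bar x)\|\le L\|x-\bar x\|$ for all $x,\bar x$;
- (A3) $\operatorname{neg}(f'(x)-\rho I)\le\nu$ for all $x$.

With $\rho=0$, (A1) is the hypothesis of [8]. Condition (A2) is additional. Given (A1) and (A2), condition (A3) always holds with $\nu=2nL$, but our bound is polynomial in $n$ only when $\nu$ stays small. For example, let a $P_0$-function be the sum of a smooth monotone map and a map whose Jacobians have rank at most $r$ and norm at most $a$. Then we may take $\rho=0$ and $\nu=ra$ in every dimension. Such Jacobians need not have finite handicap.

Our main result, Theorem 10, states that the method of [8] satisfies $G(z^k)\le\varepsilon$, for $0<\varepsilon\le1$, after
$$O\!\left(\frac{L^9\,G(z^0)\,\big(\sqrt n+\|f(0)\|+G(z^0)\big)^2}{\varepsilon^2c^4}\;\Theta(\nu/c)^4\right)$$
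iterations. Here $c=\rho+\gamma\varepsilon^2$, where $\gamma$ is a parameter of the method, and
$$\Theta(s):=\exp\big(C_0(2+s)^2\ln(2+s)\big) \tag{2}$$
with an absolute constant $C_0$. To our knowledge, no iteration bound polynomial in $n$ for fixed $\nu$ and $\varepsilon$ was previously known for this class of problems.

The main new ingredient is Theorem 3, a dimension-free bound on the inverse of a regularized $P_0$-matrix. Its closest predecessors are Kellogg's theorem on the eigenvalues of $P$-matrices [4] and Rump's bounds on cycle products [13], which were applied to Newton matrices in [9]. We also use perturbation determinants, a classical tool of operator theory [3].

Section 2 proves the matrix bound. Section 3 estimates the smooth reformulation of (1), and Section 4 recalls the method and analyzes one step. Section 5 contains the convergence results. Section 6 gives a worst-case example, and Section 7 concludes.

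We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For an index set $S$, $M_{SS}$ is the corresponding principal submatrix and $I_S$ is the coordinate projector. A matrix $A$ is called *monotone* if $A^s\succeq0$. The letter $C$ denotes positive absolute constants, which may change from line to line.

## 2 A new property of $P_0$-matrices

We begin with three elementary facts. First, if $A$ is monotone and $D\succeq I$ is diagonal, then $(A+D)^{-1}$ is monotone, has positive determinant and has norm at most $1$. Second,
$$\operatorname{neg}(M)=\min\{\operatorname{tr}K:\ K=K^T\succeq0,\ M^s+K\succeq0\}. \tag{3}$$
Third, if $M$ is a $P_0$-matrix, meaning that its principal minors are nonnegative, then expansion in principal minors gives
$$\det(M+D)\ge\det D\qquad\text{for every diagonal }D\succeq0. \tag{4}$$

Call a real matrix $R$ *admissible* if $\det(I+\Delta R)\ge0$ for every real diagonal $\Delta$ with $\|\Delta\|\le1$. Principal submatrices of admissible matrices are admissible. By (4), $(M+D)^{-1}$ is admissible whenever $M$ is a $P_0$-matrix and $D\succeq I$ is diagonal.

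Rump's results [13] bound each product $|R_{ij}R_{ji}|$ of an admissible matrix. We need a bound on the sum of such products that does not involve $n$.

**Lemma 1.** *Let $R=E+B$ be admissible, with $\|E\|\le1$, $\operatorname{rank}B\le r$ and $N:=\|B\|\ge16$. Then*
$$\sum_{i,j}|B_{ij}B_{ji}|\le48\,r^4N^{3/2}.$$

**Proof:** Write $B=NPQ^T$ with $P,Q\in\mathcal R^{n\times r}$ and $\|P\|,\|Q\|\le1$. Let $p_i^T$ and $q_i^T$ be their rows, and put $X_i:=q_ip_i^T$. Then $B_{ij}B_{ji}=N^2\operatorname{tr}(X_iX_j)$. Consider
$$Z:=\Big\{\sum_i\delta_iX_i:\ |\delta_i|\le1\Big\}=\{Q^T\Delta P:\ \Delta\text{ diagonal},\ \|\Delta\|\le1\}.$$
Every matrix in $Z$ has spectral norm at most $1$.

The set $Z$ is the unit ball of a norm $|\cdot|_Z$ on the span of the $X_i$, a space of dimension at most $r^2$. By Auerbach's lemma [7], this space has a basis of unit vectors whose coordinate functionals $\ell_a$ have dual norm $1$. Hence
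$$\sum_i|X_i|_Z\le\sum_a\sum_i|\ell_a(X_i)|=\sum_a\max_{Y\in Z}\ell_a(Y)\le r^2. \tag{5}$$
Write $X_i=|X_i|_ZY_i$, where $Y_i\in Z$ has rank at most one.

Put $s:=N^{1/4}/2\ge1$. We claim that
$$\det(I+sY)>-1\qquad\text{for all }Y\in Z\text{ of rank at most }2. \tag{6}$$
Let $Y=Q^T\Delta P$ and $\theta:=s/N\le1/2$. Admissibility gives
$$0\le\det(I+\theta\Delta R)=\det(I+\theta\Delta E)\,\det(I+sY+F),$$
where $F:=sQ^T[(I+\theta\Delta E)^{-1}-I]\Delta P$. The first factor is positive, and $\|F\|\le2s\theta=1/(8s^2)$.

At most two singular values of $I+sY$ exceed $1$, and these are at most $2s$. If $\det(I+sY)\le-1$, its least singular value is therefore at least $1/(4s^2)>\|F\|$. Then $I+sY+aF$ is nonsingular for all $a\in[0,1]$, so $\det(I+sY+F)<0$. This contradiction proves (6).

If $|a|+|b|\le1$, then $aY_i+bY_j\in Z$, and (6) reads
$$1+sa\operatorname{tr}Y_i+sb\operatorname{tr}Y_j+s^2ab\,\big(\operatorname{tr}Y_i\operatorname{tr}Y_j-\operatorname{tr}(Y_iY_j)\big)>-1.$$
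Taking $(a,b)=(\pm1,0)$ gives $s|\operatorname{tr}Y_i|<2$ for every $i$. Averaging the inequalities for $(a,b)$ and $(-a,-b)$, with $a=1/2$ and $b=\pm1/2$, gives
$$s^2\,|\operatorname{tr}Y_i\operatorname{tr}Y_j-\operatorname{tr}(Y_iY_j)|<8.$$
Thus $|\operatorname{tr}(Y_iY_j)|\le12/s^2=48N^{-1/2}$, and the result follows from (5). □

Define $\Psi(B):=\ln\det(I+B^TB)$. This quantity is invariant under transposition and does not increase when rows or columns are deleted. For weights $m_i\ge0$, write $m(S):=\sum_{i\in S}m_i$.

**Lemma 2.** *Let $R=E+B$ be admissible, with $\|E\|\le1$, $\operatorname{rank}B\le r$ and $\Psi(B)\le\Psi_0$, where $r,\Psi_0\ge2$. For any weights $m_i\ge0$ there is an index set $S$ such that*
$$m(S)\ge\Psi_0^{-35r}\sum_im_i,\qquad \|B_{SS}\|\le N_0:=(100r^4)^8.$$

**Proof:** If all weights vanish, take $S=\emptyset$. Otherwise, discard the indices of weight zero and normalize so that $\sum_im_i=1$.

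Suppose that $N:=\|B\|>N_0$. We first find a set $S$ with $m(S)\ge1/4$, a matrix $\hat B\in\{B,B^T\}$ and a vector $y\ne0$ such that
$$\|y\|^2+\|(\hat By)_S\|^2\le N^{-1/8}\big(\|y\|^2+\|\hat By\|^2\big). \tag{7}$$
Take unit vectors $u,v$ with $Bv=Nu$ and $B^Tu=Nv$, and let
$$S_1:=\{i:u_i^2\le N^{-1/4}m_i\},\qquad S_2:=\{i:v_i^2\le N^{-1/4}m_i\}.$$

If $m(S_1)\ge1/4$, take $S=S_1$, $\hat B=B$ and $y=v$. The left side of (7) is at most $1+N^{7/4}$, while $\|By\|^2=N^2$, so (7) holds. The case $m(S_2)\ge1/4$ is symmetric.

In the remaining case, the indices outside $S_1\cup S_2$ have weight greater than $1/2$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the ranges of $B^T$ and $B$, and put
$$h_i:=\Pi_{ii}+\Pi'_{ii}+\sum_j\min\{B_{ij}^2,B_{ji}^2\}.$$
Lemma 1 gives $\sum_ih_i\le50r^4N^{3/2}$. So some $i\notin S_1\cup S_2$ satisfies $h_i\le100r^4N^{3/2}m_i$. After transposing if necessary, the set $S:=\{j:|B_{ji}|\le|B_{ij}|\}$ has weight at least $1/2$. For $y:=\Pi e_i$ we have $By=Be_i$, and hence
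$$\|y\|^2+\|(By)_S\|^2\le h_i,\qquad \|By\|^2\ge N^2v_i^2>N^{7/4}m_i.$$
Since $100r^4N^{-1/4}\le N^{-1/8}$, (7) follows.

Now $I+\hat B^TI_S\hat B\preceq I+\hat B^T\hat B$. The generalized eigenvalues of this pair lie in $(0,1]$, and by (7) one of them is at most $N^{-1/8}$. As $\Psi(B)\le3r\ln N$, we obtain
$$\Psi(B_{SS})\le\Psi(B)-\tfrac18\ln N\le\Big(1-\frac1{24r}\Big)\Psi(B).$$

Repeat this step on $R_{SS}$ until the norm of the remaining submatrix of $B$ is at most $N_0$. Before each step we have $\Psi>1$, so there are at most $24r\ln\Psi_0+1$ steps. Each step keeps at least a quarter of the weight, and $4^{-24r\ln\Psi_0-1}\ge\Psi_0^{-35r}$. □

**Theorem 3.** *The constant $C_0$ in (2) can be chosen so that, for every $P_0$-matrix $M$, every $c>0$ and every diagonal $D\succeq cI$,*
$$\|(M+D)^{-1}\|\le\frac1c\,\Theta\Big(\frac{\operatorname{neg}(M)}c\Big).$$

**Proof:** We reduce the claim to a lower bound on a perturbation determinant. Lemma 2 will show that if this determinant is very small at one point, then it is very small on an interval. Analyticity will rule this out.

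*Reduction.* Let $r:=2+\lceil2\operatorname{neg}(M)/c\rceil$. Let $K\succeq0$ be the spectral part of $-M^s$ belonging to its eigenvalues greater than $c/2$. Then $M+\frac c2I+K$ is monotone, and both the rank and the trace of $2K/c$ are at most $r$. Replace $M$ by $2M/c+I$ and $D$ by $2D/c-I$. It now suffices to prove
$$\|(M+D)^{-1}\|\le\exp(Cr^2\ln r)\qquad\text{for all diagonal }D\succeq I, \tag{8}$$
when $M$ is a $P_0$-matrix of the form
$$M=A-UU^T,\qquad A\text{ monotone},\qquad U\in\mathcal R^{n\times r},\qquad\|U\|_F^2\le r.$$

Define
$$W(D):=I-U^T(A+D)^{-1}U,\qquad p(D):=\det W(D)=\frac{\det(M+D)}{\det(A+D)}.$$
By (4), $p(D)\ge(1+\|A\|)^{-n}$ for $D\succeq I$. Thus we can write $\inf_{D\succeq I}p(D)=e^{-\lambda}$ with $\lambda$ finite.

The matrix $I-W(D)$ has trace norm at most $r$. Every product of singular values of $W(D)$ with distinct indices is therefore at most $e^r$, and so
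$$\|W(D)^{-1}\|\le e^{r+\lambda}. \tag{9}$$
Woodbury's formula gives
$$(M+D)^{-1}=E+B,\qquad E:=(A+D)^{-1},\qquad B:=EUW(D)^{-1}U^TE, \tag{10}$$
with $\|E\|\le1$, $\operatorname{rank}B\le r$ and $\|B\|\le re^{r+\lambda}$. Hence (8) follows once we show that $\lambda\le Cr^2\ln r$. We may assume $\lambda\ge r\ge2$. Then
$$\|B\|\le e^{3\lambda},\qquad\Psi(B)\le7\lambda^2\le\lambda^5,\qquad N_0\le\lambda^{88}. \tag{11}$$

Choose a diagonal $D_*\succeq I$ with $p(D_*)\le2e^{-\lambda}$. Multiply $M$ and $A$ on both sides by $D_*^{-1/2}$, and replace $U$ by $D_*^{-1/2}U$. This preserves the hypotheses and changes $p(D)$ into $p(D_*D)$. We may therefore assume that $p(I)\le2e^{-\lambda}$, while (9)–(11) remain valid for all diagonal $D\succeq I$.

*Upper bound on an interval.* We claim that
$$p(tI)\le15e^{-\lambda}\qquad\text{for }1\le t\le1+h,\qquad h:=\lambda^{-222r}. \tag{12}$$
Fix such a $t$, and put
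$$m_i:=\|U^T(A+tI)^{-1}e_i\|^2,\qquad\ell:=\lambda^{175r},\qquad J:=\lceil6\lambda\ell\rceil.$$
Note that $\sum_im_i\le r$.

Starting from $T_0=\{1,\dots,n\}$, we construct decreasing sets $T_j$. Let $D_j$ have diagonal entries $1$ on $T_j$ and $t$ elsewhere. Take $E$ and $B$ from (10) with $D=D_j$, and apply Lemma 2 to their principal submatrices on $T_j$. By (11), this gives $S\subseteq T_j$ with $m(S)\ge m(T_j)/\ell$ and $\|B_{SS}\|\le\lambda^{88}$. Set $T_{j+1}:=T_j\setminus S$.

Since $E_{SS}$ is monotone, $\|(I+(t-1)E_{SS})^{-1}\|\le1$. Since also $\operatorname{rank}B_{SS}\le r$, we get
$$\frac{p(D_{j+1})}{p(D_j)}=\frac{\det\big(I+(t-1)(E_{SS}+B_{SS})\big)}{\det\big(I+(t-1)E_{SS}\big)}\le(1+h\lambda^{88})^r.$$
We have $rJh\lambda^{88}\le\lambda^{93+175r}h\le1$, and therefore $p(D_J)\le e\,p(I)$.

The remaining weight satisfies $m(T_J)\le re^{-6\lambda}$. The identity
$$W(tI)-W(D_J)=(t-1)\,U^T(A+tI)^{-1}I_{T_J}(A+D_J)^{-1}U$$
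shows that this difference has norm at most $\sqrt{r\,m(T_J)}\le re^{-3\lambda}$. By (9),
$$p(tI)\le(1+re^{-\lambda})^r\,p(D_J)\le e\,p(D_J)\le2e^2e^{-\lambda}.$$
This proves (12).

*Lower bound at one point of the interval.* For complex $t$ with $\operatorname{Re}t>0$ we have $\|(A+tI)^{-1}\|\le1/\operatorname{Re}t$. Thus the rational function $g(t):=p(tI)$ is holomorphic there, and $I-W(tI)$ has trace norm at most $r/\operatorname{Re}t$. Consequently,
$$|g(t)|\le e^{2r}\quad\text{for }\operatorname{Re}t\ge\tfrac12,\qquad|g(4r)|\ge\tfrac34.$$

Let $a_1,\dots,a_q$ be the zeros of $g$ in $\operatorname{Re}t>1/2$, counted with multiplicity. The numbers $-a_j$ are eigenvalues of $M$. Take an orthonormal basis $\xi_1,\dots,\xi_q$ of the corresponding complex invariant subspace. Then
$$-q/2\ge\operatorname{Re}\sum_j\xi_j^*M\xi_j\ge-\|U\|_F^2\ge-r,$$
so $q\le2r$.

The Blaschke product $b(t):=\prod_j(t-a_j)/(t+\bar a_j-1)$ has modulus $1$ on the line $\operatorname{Re}t=1/2$ and modulus at most $1$ to its right. By the maximum principle, $v:=2r-\ln|g/b|$ is a nonnegative harmonic function on $\operatorname{Re}t>1/2$. Also $v(4r)\le3r$. Harnack's inequality in this half-plane gives, for real $t\in[1,2]$,
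$$v(t)\le\frac{4r-1/2}{t-1/2}\,v(4r)\le24r^2.$$

Since $q\le2r$, some $t\in[1,1+h]$ is at distance at least $h/(5r)$ from every $a_j$. As $|t+\bar a_j-1|\le|t-a_j|+3$, each factor of $b(t)$ has modulus at least $h/(20r)$. Together with (12), this yields
$$15e^{-\lambda}\ge e^{-24r^2}\Big(\frac h{20r}\Big)^{2r}.$$
Taking logarithms and using $\lambda\ge r\ge2$, we find $\lambda\le500r^2\ln\lambda$. Since $\ln\lambda\le2\sqrt\lambda$, this first gives $\lambda\le10^6r^4$, and then $\lambda\le Cr^2\ln r$. □

**Remark 4.** Kellogg's theorem [4] keeps the nonzero eigenvalues of a $P_0$-matrix at an angle of at least $\pi/n$ from the negative real axis. Theorem 3 gives a version without $n$: an eigenvalue with real part $-c<0$ has imaginary part of modulus at least $c/\Theta(\operatorname{neg}(M)/c)$.

Any function that can replace $\Theta$ must grow at least exponentially. Indeed, let $M$ have entries $-1$ below the diagonal and $0$ elsewhere. Then $\operatorname{neg}(M)=(n-1)/2$, while the $(n,1)$ entry of $(I+M)^{-1}$ is $2^{n-2}$.

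Theorem 3 also bounds the handicap. Recall that $M\in P_*(\kappa)$ if $x^TMx+4\kappa\sum_i\max\{0,x_i(Mx)_i\}\ge0$ for all $x$.

**Corollary 5.** *Let $\rho>0$, let $M_0:=M-\rho I$ be a $P_0$-matrix, and put $s:=\operatorname{neg}(M_0)/\rho$. Then $M\in P_*(s\,\Theta(s)^2)$.*

**Proof:** Fix $x$ and let $y=Mx$. Let $D$ have diagonal entries $\rho+|y_i/x_i|$ where $x_i\ne0$, and a common value $d\ge\rho$ elsewhere. By (3), $\operatorname{neg}(D^{-1/2}M_0D^{-1/2})\le s$. Theorem 3, applied to this scaled matrix with $c=1$, gives
$$\rho\|x\|^2\le\|D^{1/2}x\|^2\le\Theta(s)^2\,\|D^{-1/2}(M_0+D)x\|^2.$$
For $x_i\ne0$, the $i$th entry of $(M_0+D)x$ is $2y_i$ if $x_iy_i>0$, and zero otherwise. Letting $d\to\infty$, we obtain
$$\rho\|x\|^2\le4\Theta(s)^2\sum_i\max\{0,x_iy_i\}.$$
The claim follows because $x^TMx\ge-s\rho\|x\|^2$. □

Thus, for fixed $s$, the algorithm of [9] solves LCPs with such matrices and rational data in polynomial time, with a degree independent of $s$.

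## 3 The reformulation of the $P_0$-NCP

The smoothing function of [8] can be written as $\phi(\mu,a,b):=a+b-\|\omega(\mu,a,b)\|$, where
$$\omega(\mu,a,b):=\big(a\cos^2\mu+b\sin^2\mu,\ \ a\sin^2\mu+b\cos^2\mu,\ \ \sqrt2\,\mu\big).$$
Let $w=(x,y)$ and $z=(\mu,w)$ with $\mu\ge0$, and let $\Phi(z)$ have components $\phi(\mu,x_i,y_i)$. As in [8], define
$$\Gamma(z):=\begin{pmatrix}f(x)-y+\mu x\\ \Phi(z)+\mu y\end{pmatrix},\qquad H(z):=\begin{pmatrix}\mu\\ \Gamma(z)\end{pmatrix},\qquad G(z):=\mu+\|\Gamma(z)\|.$$
Since $\phi(0,\cdot,\cdot)$ is the Fischer–Burmeister function, $G(z)=0$ exactly when $\mu=0$ and $w$ solves (1). Put $S(w):=\sqrt n+\|w\|$.

**Lemma 6.** *Let (A2) hold and let $0<\mu<2$. Then:*

(i) *$\phi'_a\ge0$, $\phi'_b\ge0$ and $\phi'_a+\phi'_b>1/2$;*

(ii) *$\|\Gamma'_\mu(z)\|\le C\,S(w)$;*

(iii) *for every $\Delta z=(\Delta\mu,\Delta w)$ with $\mu+\Delta\mu\ge0$,*
$$\|\Gamma(z+\Delta z)-\Gamma(z)-\Gamma'(z)\Delta z\|\le\frac{CL}\mu\big(\|\Delta w\|^2+S(w)^2\Delta\mu^2\big);$$

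(iv) *$\|\min\{x,f(x)\}\|_\infty\le C(1+\|w\|_\infty)\,G(z)$.*

**Proof:** We have
$$\phi'_a=1-\frac{\omega_1\cos^2\mu+\omega_2\sin^2\mu}{\|\omega\|},\qquad\phi'_b=1-\frac{\omega_1\sin^2\mu+\omega_2\cos^2\mu}{\|\omega\|}.$$
Both are nonnegative, and their sum is at least $2-\sqrt2$. This proves (i). Part (ii) follows from
$$|\phi'_\mu|\le\|\omega'_\mu\|\le\sqrt2\,(1+|a-b|). \tag{13}$$

For (iii), give $(\mu,a,b)$ an increment $(\Delta\mu,d)$ with $d\in\mathcal R^2$. The linear part $e$ of the increment of $\omega$ satisfies
$$\|e\|\le\|d\|+\sqrt2(1+|a-b|)|\Delta\mu|.$$
The rest of that increment has norm at most $C(|a-b|\Delta\mu^2+\|d\|\,|\Delta\mu|)$. Moreover, $\|\omega\|\ge\sqrt2\mu$ and
$$0\le\|\omega+e\|-\|\omega\|-\frac{\omega^Te}{\|\omega\|}\le\frac{\|e\|^2}{2\|\omega\|}.$$
So the Taylor remainder of $\phi$ is at most $C\mu^{-1}(\|d\|^2+(1+a^2+b^2)\Delta\mu^2)$ in absolute value. Sum this over the components. The function $f$ contributes a further remainder of norm at most $L\|\Delta w\|^2/2$, and the terms $\mu x$ and $\mu y$ contribute $|\Delta\mu|\,\|\Delta w\|$. This proves (iii).

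Finally, (13) gives $|\phi(0,x_i,y_i)|\le C(1+\|w\|_\infty)G(z)$, and the first block of $\Gamma$ gives the same bound for $|f_i(x)-y_i|$. Part (iv) now follows from the inequality $(2-\sqrt2)|\min\{a,b\}|\le|\phi(0,a,b)|$ of [15]. □

The Jacobian of a differentiable $P_0$-function is a $P_0$-matrix [10]. Under Assumption A, therefore, $f'(x)-\rho I$ is a $P_0$-matrix. Its diagonal is nonnegative, so $\rho\le L$. For $0\le\mu<2$ with $\rho+\mu>0$, define
$$K(\mu):=\frac{L^2}{\rho+\mu}\,\Theta\Big(\frac\nu{\rho+\mu}\Big).$$
This function is nonincreasing, and $K(\mu)\ge1/3$.

**Lemma 7.** *Let Assumption A hold and let $0<\mu<2$. Then $H'(z)$ is nonsingular, $\|\Gamma'_w(z)^{-1}\|\le CK(\mu)$, and*
$$\|w-\bar w\|\le CK(\mu)\,\|\Gamma(\mu,w)-\Gamma(\mu,\bar w)\|\qquad\text{for all }w,\bar w. \tag{14}$$

**Proof:** Put $D_1:=\Phi'_x$ and $D_2:=\Phi'_y+\mu I$. By Lemma 6 (i), these diagonal matrices satisfy $D_1\succeq0$, $D_2\succ0$ and $D_1+D_2\succeq I/2$. Suppose that $\Gamma'_w(z)(\xi,\eta)=(u,v)$, that is,
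$$(f'(x)+\mu I)\xi-\eta=u,\qquad D_1\xi+D_2\eta=v.$$
Let $\xi_0:=(D_1+D_2)^{-1}v$, so that $\|\xi_0\|\le2\|v\|$. The second equation gives $\eta-\xi_0=-D_2^{-1}D_1(\xi-\xi_0)$. Substituting into the first, we get
$$\big(f'(x)+\mu I+D_2^{-1}D_1\big)(\xi-\xi_0)=u-\big(f'(x)+(\mu-1)I\big)\xi_0.$$
Apply Theorem 3 with $M=f'(x)-\rho I$ and $c=\rho+\mu$. The matrix on the left has an inverse of norm at most $K(\mu)/L^2$. Since $K(\mu)\ge L/3$, it follows that
$$\|\xi\|\le CL^{-1}K(\mu)\|(u,v)\|,\qquad\|\eta\|\le(L+2)\|\xi\|+\|u\|\le CK(\mu)\|(u,v)\|.$$
This proves the inverse bound. The matrix $H'(z)$ is block triangular with diagonal blocks $1$ and $\Gamma'_w(z)$, so it is nonsingular.

By Hadamard's theorem [11], a continuously differentiable map of Euclidean space with uniformly bounded inverse Jacobian is a diffeomorphism onto that space. Applying the mean value inequality to the inverse of $\Gamma(\mu,\cdot)$ gives (14). □

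## 4 The smoothing Newton method

The following is Algorithm 6 of [8]. We omit its stopping test $H(z^k)=0$, which is never met because $\mu_k$ stays positive.

**Algorithm 8.**

**Step 0.** Fix $\delta,\sigma\in(0,1)$, $\mu_0\in(0,\pi/2)$, $\gamma\in(0,\mu_0)$ and $\tau\ge0$ with $t:=\gamma+\tau<1$. Take any $w^0\in\mathcal R^{2n}$. Put $z^0:=(\mu_0,w^0)$ and $k:=0$.

**Step 1.** Put $G_k:=G(z^k)$ and
$$\beta_k:=\gamma\min\{1,G_k^2\},\qquad\Lambda_k:=\frac{\tau\|H(z^k)\|}{1+G_k^2}\,\Gamma(z^k).$$

**Step 2.** Solve $H(z^k)+H'(z^k)\Delta z^k=(\beta_k,\Lambda_k)$ for $\Delta z^k=(\Delta\mu_k,\Delta w^k)$.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ satisfying
$$G(z^k+\alpha\Delta z^k)\le[1-\sigma(1-t)\alpha]\,G_k. \tag{15}$$

**Step 4.** Put $z^{k+1}:=z^k+\alpha_k\Delta z^k$, increase $k$ by one and return to Step 1.

The definitions imply
$$\beta_k+\|\Lambda_k\|\le t\min\{G_k,G_k^2\}. \tag{16}$$
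From now on, let $Q:=\sqrt n+\|f(0)\|+G_0$.

**Lemma 9.** *Under Assumption A, Algorithm 8 is well defined, $\{G_k\}$ decreases, and $0<\beta_k\le\mu_k\le\mu_0$ for all $k$. Moreover, if $0<\varepsilon\le1$ and $G_k>\varepsilon$, then*
$$G_k-G_{k+1}\ge\frac{\delta\sigma(1-\sigma)(1-t)^2}{\Omega},\qquad\Omega:=\frac{CL\,K(\gamma\varepsilon^2)^4Q^2}{\gamma\varepsilon^2}. \tag{17}$$

**Proof:** We use induction. Suppose that $z^k$ has been generated with $0<\beta_k\le\mu_k\le\mu_0$ and $G_k\le G_0$, as is the case for $k=0$. By Lemma 7, Step 2 has a unique solution.

Take any $\varepsilon\in(0,1]$ with $\varepsilon<G_k$, and put $K:=K(\gamma\varepsilon^2)$. Since $\mu_k\ge\beta_k\ge\gamma\varepsilon^2$, we have $K(\mu_k)\le K$. Also $\|\Gamma(\mu_k,0)\|\le\|f(0)\|+\sqrt{2n}\,\mu_k$. Thus (14), with $\bar w=0$, gives
$$S(w^k)\le CK(\mu_k)Q\le CKQ. \tag{18}$$

The first row of the Newton equation gives $\Delta\mu_k=\beta_k-\mu_k$, so $|\Delta\mu_k|\le G_k$. The other rows, together with Lemmas 6 (ii) and 7, give
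$$\|\Delta w^k\|\le CK\big(\|\Gamma(z^k)\|+\|\Lambda_k\|+S(w^k)|\Delta\mu_k|\big)\le CK^2QG_k.$$

For $\alpha\in(0,1]$, the first component of $z^k+\alpha\Delta z^k$ is $(1-\alpha)\mu_k+\alpha\beta_k>0$. Furthermore,
$$\Gamma(z^k)+\alpha\Gamma'(z^k)\Delta z^k=(1-\alpha)\Gamma(z^k)+\alpha\Lambda_k. \tag{19}$$
Lemma 6 (iii) and (16) now yield
$$G(z^k+\alpha\Delta z^k)\le[1-(1-t)\alpha]\,G_k+\Omega\alpha^2G_k^2,$$
provided that the absolute constant in $\Omega$ is large enough. We also take it large enough that $\Omega\ge1/\varepsilon$.

Hence (15) holds whenever $\alpha G_k\le(1-\sigma)(1-t)/\Omega$, and the line search terminates. Either $\alpha_k=1$, in which case $\alpha_kG_k>\varepsilon\ge1/\Omega$, or the step $\alpha_k/\delta$ was rejected. In both cases
$$\alpha_kG_k\ge\delta(1-\sigma)(1-t)/\Omega. \tag{20}$$
Together with (15), this proves (17). Finally, $\mu_{k+1}\in[\beta_k,\mu_k]$ and $0<\beta_{k+1}\le\beta_k$, which completes the induction. □

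## 5 Convergence analysis

We can now give the quantitative form of the global convergence theorem of [8].

**Theorem 10.** *Suppose that Assumption A holds and that $\{z^k\}$ is generated by Algorithm 8. Let $0<\varepsilon\le1$ and $c:=\rho+\gamma\varepsilon^2$. Then $G(z^k)\le\varepsilon$ for every*
$$k\ \ge\ C_1\,\frac{L^9\,G_0\,\big(\sqrt n+\|f(0)\|+G_0\big)^2}{\varepsilon^2c^4}\;\Theta(\nu/c)^4, \tag{21}$$
*where $C_1$ depends only on $\delta,\sigma,\gamma$ and $\tau$. For these $k$,*
$$\|\min\{x^k,f(x^k)\}\|_\infty\le C(1+\|w^k\|_\infty)\,\varepsilon. \tag{22}$$

**Proof:** Suppose that $G_k>\varepsilon$. Then (17) applies to all earlier iterations, and summation gives
$$G_0>G_0-G_k\ge k\,\delta\sigma(1-\sigma)(1-t)^2/\Omega.$$
Substituting $K(\gamma\varepsilon^2)=L^2\Theta(\nu/c)/c$ into $\Omega$ shows that $k$ is smaller than the right side of (21). Inequality (22) is Lemma 6 (iv). □

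**Remark 11.** (i) Each iteration solves one linear system. By (20), while $G_k>\varepsilon$, the number of trial points in a line search is logarithmic in the right side of (21).

(ii) Theorem 10 does not assume that (1) has a solution. When $\rho=0$, a small merit value guarantees a small residual only if the iterate has moderate size, as (22) indicates. Since the algorithm is unchanged, the boundedness and local convergence results of [8] apply to the same sequence under their own hypotheses.

(iii) Condition (A3) can be replaced by the requirement that the squares of the negative eigenvalues sum to at most $\nu_2^2$. For a matrix $M$ with this property, the inequality $\max\{0,s-c/2\}\le s^2/(2c)$ gives $\operatorname{neg}(M+\frac c2I)\le\nu_2^2/(2c)$. Apply Theorem 3 to $M+\frac c2I$ and $D-\frac c2I$. The proofs above then give (21) with $2\Theta(\nu_2^2/c^2)$ in place of $\Theta(\nu/c)$.

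For example, one may take $\rho=0$ and $\nu_2=a$ when the $P_0$-function $f$ is the sum of a smooth monotone map and a map whose partial derivatives are all at most $a/n$ in absolute value.

When $\rho>0$, the factor $\Theta(\nu/c)^4/c^4$ is bounded independently of $\varepsilon$. The merit function then also controls the distance to the solution.

**Theorem 12.** *Suppose that Assumption A holds with $\rho>0$. Then (1) has a unique solution $w^*$, and the iterates of Algorithm 8 satisfy*
$$\|w^k-w^*\|\le C\,\frac{L^4\,\Theta(\nu/\rho)^2}{\rho^2}\,Q\,G_k\qquad\text{for all }k. \tag{23}$$
*Moreover, $\alpha_k=1$ for all large $k$, and $\{z^k\}$ converges quadratically to $z^*:=(0,w^*)$.*

**Proof:** Put $K_0:=K(0)$. By (18), $S(w^k)\le CK_0Q$ for all $k$, and by Theorem 10, $G_k\to0$. So $\{w^k\}$ has an accumulation point, and this point solves (1).

Let $w^*$ be any solution. Lemma 6 (ii) gives $\|\Gamma(\mu_k,w^*)\|\le CS(w^*)\mu_k$. Hence, by (14),
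$$\|w^k-w^*\|\le CK_0\,S(w^*)\,G_k.$$
Thus $w^k\to w^*$, which proves uniqueness. It also shows that $S(w^*)\le CK_0Q$, and (23) follows.

The rest is the standard local argument of [12]. For $\mu>0$ and $z\to z^*$, we have
$$H(z)-H'(z)(z-z^*)=O(\|z-z^*\|^2). \tag{24}$$
Indeed, every term of $H$ has a Lipschitz derivative near $z^*$, except for the terms $\|\omega\|$ whose $\omega$ vanishes at $z^*$. For such a term, the remainder is the inner product of $\omega/\|\omega\|$ with $\omega(z)-\omega'(z)(z-z^*)$, which is of second order.

By Lemmas 6 (ii) and 7, the matrices $H'(z^k)^{-1}$ are bounded. By (23) and the local Lipschitz continuity of $H$, the quantities $G_k$ and $\|z^k-z^*\|$ are of the same order. Step 2, (16) and (24) therefore give
$$\|z^k+\Delta z^k-z^*\|=O(\|z^k-z^*\|^2).$$
Consequently $G(z^k+\Delta z^k)=O(G_k^2)$, so (15) accepts $\alpha=1$ for all large $k$. □

## 6 A worst-case example

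We now show that the factor $\Theta(\nu/c)^4$ in (21) cannot be replaced by a subexponential function of $\nu/c$. Let $d\ge4$ be an integer, and put $\varepsilon:=1/d$ and $n:=d+2$. Define
$$f_j(x):=\varepsilon\Big(x_j-\sum_{i<j}x_i\Big)-1\qquad(1\le j\le d),$$
$$f_{d+1}(x):=x_{d+1}-\cos x_d,\qquad f_{d+2}(x):=x_{d+2}-\sin x_d.$$

**Theorem 13.** *This function satisfies Assumption A with $L=3$, $\nu=1$ and either $\rho=\varepsilon$ or $\rho=0$. Start Algorithm 8 at $w^0=0$, with any parameters allowed in Step 0. If $G(z^k)\le\varepsilon$, then*
$$k\ge\frac{(4/3)^d}{C\sqrt d}.$$

**Proof:** The $j$th component of $f(x)-\varepsilon x$ depends only on $x_1,\dots,x_j$ and is nondecreasing in $x_j$. Taking the first index at which two points differ proves (A1).

The matrix $f'(x)-\varepsilon I$ is the sum of three terms. The first is a nonnegative diagonal matrix. The second is a $d\times d$ block with entries $-\varepsilon$ below the diagonal. The third is $ue_d^T$, where $u$ is a unit vector orthogonal to $e_d$. Their values of $\operatorname{neg}$ are $0$, $\varepsilon(d-1)/2$ and $1/2$. By (3), $\operatorname{neg}$ is subadditive, so (A3) holds for both values of $\rho$. The same decomposition gives (A2). Note also that $G_0\le C\sqrt d$.

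First we show that $G(z)\le\varepsilon$ forces $x_d$ to be large. In this case $\mu\le\varepsilon\le1/4$, and every component of $\Gamma(z)$ is at least $-\varepsilon$. Since $\phi(\mu,a,b)\le a\sin^2\mu+b\cos^2\mu$ and $\cos^2\mu+\mu\ge1$, the second block of $\Gamma$ gives
$$y_j\ge-\varepsilon-\mu^2|x_j|.$$
Put $s_j:=x_1+\dots+x_j$ and $s_0:=0$. For $j\le d$, the first block then gives
$$(\varepsilon+\mu)x_j+\mu^2|x_j|\ge\varepsilon s_{j-1}+1-2\varepsilon\ge\varepsilon(s_{j-1}+2).$$
By induction, $x_j\ge(s_{j-1}+2)/3>0$ and $s_j+2\ge2(4/3)^j$. Therefore
$$x_d\ge\tfrac12(4/3)^d. \tag{25}$$

Next we bound the last two coordinates of the iterates. Let $\tilde\Gamma$ be the map $\Gamma$ for the scalar function $\tilde f(a)=a$, which satisfies Assumption A with $L=\rho=1$ and $\nu=0$. For $j\in\{d+1,d+2\}$ we have $\|\tilde\Gamma(\mu_k,x^k_j,y^k_j)\|\le G_0+1$, and $\|\tilde\Gamma(\mu_k,0,0)\|\le3$. So (14) gives $|x_j^k|\le C\sqrt d$ for all $k$.

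Finally we bound the increment $h:=x_d^{k+1}-x_d^k$. By (16) and (19), the remainder
$$\Gamma(z^{k+1})-\Gamma(z^k)-\Gamma'(z^k)(z^{k+1}-z^k)$$
has norm at most $2G_0$. Put $e(s):=(\cos s,\sin s)$. Components $d+1$ and $d+2$ of this remainder form the vector
$$-\big[e(x_d^k+h)-e(x_d^k)-he'(x_d^k)\big]+(\mu_{k+1}-\mu_k)\big(x_j^{k+1}-x_j^k\big)_{j=d+1,d+2}.$$
The bracket has norm at least $|h|-2$, and the last term has norm at most $C\sqrt d$. Hence $|h|\le C\sqrt d$. It follows that $|x_d^k|\le Ck\sqrt d$, and comparison with (25) proves the theorem. □

For $\rho=\varepsilon$, this example has $d/2\le\nu/c\le d$, and all factors in (21) other than $\Theta(\nu/c)^4$ are polynomial in $d$. For $\rho=0$, it shows that Algorithm 8 has no iteration bound polynomial in both $n$ and $1/\varepsilon$, even when $\nu=1$.

## 7 Conclusions

For $P_0$-functions with a bounded Lipschitz Jacobian, we have strengthened the global convergence theorem of [8] to an explicit iteration bound, without changing the algorithm. The dimension enters the bound only through a polynomial of fixed degree. The remaining factor depends only on $\nu/c$, the ratio of nonmonotonicity to regularization. The underlying matrix theorem also bounds the handicap of $M$ independently of its order whenever $M-\rho I$ is a $P_0$-matrix with $\rho>0$ and $\operatorname{neg}(M-\rho I)/\rho$ is bounded.

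These results are theoretical, and we have not optimized the constants or the polynomial exponents. The logarithm of the best possible $\Theta(s)$ lies between constant multiples of $s$ and $s^2\ln s$ for large $s$. Its exact order remains open.
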